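\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\E{{\mathbb E}}
\newcommand\PP{{\mathbb P}}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Sharp Bounds for the Degree Error of Laplacian Fr\'echet Means\\ of Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equip the simple graphs on $n$ labeled vertices with the Frobenius distance between Laplacians.
Feng, Tang and Hu showed that every Fr\'echet mean of $G_{n,p}$ reproduces the expected degrees up to a bounded error.
We determine how far this property extends.
Over all random graphs on $n$ vertices, the largest possible difference between a degree of a Fr\'echet mean and the corresponding expected degree is asymptotic to $(4n/9)^{1/3}$.
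This value is asymptotically attained by an inhomogeneous Erd\H{o}s-R\'enyi graph, and also by a sample of six graphs.
For samples of two graphs the error is at most $3$, while for three graphs the worst case is already asymptotic to $(2n/9)^{1/3}$.
We also find the asymptotic worst case when the edge variances at each vertex sum to at most $v$, where $v\to\infty$ and $v=o(n^{2/3})$.
It changes from $2v$ when $v=o(\log n)$ to $\sqrt{v\log(n/v^{3/2})}$ when $v/\log n\to\infty$, with an explicit interpolation in between.

\bigskip
\noindent{\it Keywords:} Fr\'echet mean; inhomogeneous random graph; Frobenius metric; degree sequence; network flow

\noindent{\it AMS 2020 Subject Classification}: Primary 05C80, 60C05; secondary 05C21, 62R20
\end{abstract}

\section{Introduction}

A {\em Fr\'echet mean} \cite{Frechet} of a random element $Y$ of a metric space $(\mathcal X,d)$ is a point at which the function
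\[
f(x)=\E[d^2(x,Y)],\qquad x\in\mathcal X,
\]
is smallest. When $\mathcal X$ is a space of graphs, it summarizes a population or a sample of networks by a single network. One then needs to know which features of the population the summary retains.

The answer depends on the metric. Under the Hamming distance, Meyer \cite{Meyer22} described the mean of an inhomogeneous Erd\H{o}s-R\'enyi graph by thresholding the edge probabilities at $1/2$, an operation that can change degrees by order $n$. Ferguson and Meyer \cite{FM} bounded the number of edges of a sample mean for the Hamming distance and a spectral pseudometric. Meyer \cite{Meyer24} compared the Hamming and resistance distances on stochastic block models. In statistics, the Frobenius distance between Laplacians is a frequent choice \cite{Ginestet,ZM}. If weighted graphs are allowed, the mean for this distance is the expected Laplacian, which has exactly the expected degrees. If the mean must be a simple graph, it is the solution of an integer optimization problem.

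Feng, Tang and Hu \cite[Theorem 1]{FTH} solved this problem for $G_{n,p}$. They found that every mean is quasi-regular, with all degrees within $3/2$ of $(n-1)p$. This description is the starting point for their limit laws for the distance to a mean. Since the metric penalizes degree errors quadratically, one might expect a bounded error for every random graph. Integrality is no obstacle, because by the rounding theorem of Beck and Fiala \cite{BF} some simple graph always has all its degrees within $2$ of the expected ones.

We show that the error can nevertheless be polynomially large, and we find its asymptotic maximum. Over all distributions on graphs with $n$ vertices, the worst-case degree error of a Fr\'echet mean is
\[
(1+o(1))\,(4n/9)^{1/3}.
\]
The same holds if the edges are required to be independent. We then restrict the sum of the edge variances at each vertex to be at most $v$, a parameter that plays the role of $np(1-p)$ in \cite{FTH}. For $v\to\infty$ with $v=o(n^{2/3})$ we again obtain the worst case with its leading constant, and find a transition at $v=\Theta(\log n)$. For sample means, the worst-case error is bounded for two graphs and has order $n^{1/3}$ for every fixed larger sample size. We know of no earlier example with unbounded error for this metric, and of no general upper bound beyond the elementary $\sqrt{2nv}$ noted in Section 2.

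The proofs view the difference between a mean and the matrix of edge probabilities as a flow. The vertices receive heights close to their absolute degree errors, and an arc can carry flow upward only over a height less than one. The heights are the usual shortest-path potentials of minimum-cost flow theory \cite{AMO}. A large flow across a level then forces many vertices to lie near that level. This counting idea is due to Even and Tarjan \cite{ET} (see also \cite{KL}), and here it leads to the exponent $1/3$. The constant $4/9$ needs a finer argument, since the heights are arbitrary real numbers and the capacity of an arc depends on the height it gains. We obtain it by decomposing the capacities into interval covers and applying a bipartite edge bound in smooth windows.

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and logarithms are natural. The relation $a_n\sim b_n$ means that the ratio tends to $1$. The relation $a_n=\Theta(b_n)$ means that the ratio is eventually bounded above and below by positive constants.

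Section 2 derives the flow associated with a Fr\'echet mean. Section 3 constructs random graphs whose means have large degree errors. Section 4 states the three main theorems and proves them in turn.

\section{Fr\'echet means of general random graphs}

Let $\mathcal G_n$ be the set of simple graphs on $[n]$. For $H\in\mathcal G_n$ with adjacency matrix $(a_{ij})$ and degrees $D_i$, let $L_H=\operatorname{diag}(D_1,\dots,D_n)-(a_{ij})$. Our metric is
\[
d_{\rm F}(H,H')=\|L_H-L_{H'}\|_{\rm F},
\]
where $\|\cdot\|_{\rm F}^2$ is the sum of the squared entries. Let $G$ be a random element of $\mathcal G_n$ with an arbitrary distribution, and let $p_{ij}$ be the probability that $ij$ is an edge of $G$. Its Fr\'echet means are the minimizers over $\mathcal G_n$ of $f(H)=\E[d_{\rm F}^2(H,G)]$. For a given $H$, put
\[
x_{ij}=a_{ij}-p_{ij},\qquad r_i=\sum_{j\ne i}x_{ij}=D_i-\E[\deg_G(i)].
\]

\begin{proposition}\label{prop:f}
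There is a constant $c_G$, independent of $H$, such that
\begin{equation}\label{eq:f}
f(H)=c_G+\sum_i r_i^2+2\sum_{i<j}x_{ij}^2.
\end{equation}
If $H'$ has adjacency matrix $(a_{ij}+y_{ij})$, then
\begin{equation}\label{eq:diff}
f(H')-f(H)=\sum_i\Big(\sum_{j\ne i}y_{ij}\Big)^2+2\sum_{i<j}y_{ij}\big(r_i+r_j+2x_{ij}+y_{ij}\big).
\end{equation}
\end{proposition}

\begin{proof}
We have $f(H)=\E\|L_G-\E L_G\|_{\rm F}^2+\|L_H-\E L_G\|_{\rm F}^2$. The last matrix has diagonal entries $r_i$ and off-diagonal entries $-x_{ij}$. This gives \eqref{eq:f}, and expanding the squares gives \eqref{eq:diff}.
\end{proof}

In particular, the set of means depends only on the edge probabilities. We define the {\em degree error} and the {\em variance parameter} of $G$ by
\[
\Delta(G)=\max_R\max_{i}\big|\deg_R(i)-\E[\deg_G(i)]\big|,\qquad
v(G)=\max_i\sum_{j\ne i}p_{ij}(1-p_{ij}),
\]
where $R$ ranges over the Fr\'echet means. For independent edges, $v(G)$ is the largest variance of a degree. Averaging \eqref{eq:f} over a graph $H$ with independent edges of probabilities $p_{ij}$ gives the elementary bound $\Delta(G)\le\sqrt{2nv(G)}$, which can be of order $n$.

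Now fix a Fr\'echet mean $R$, and let $x_{ij}$ and $r_i$ refer to $R$. Put $V_+=\{i:r_i\ge0\}$ and $V_-=\{i:r_i<0\}$. Turn every pair with one vertex in each set into an {\em arc}, directed toward $V_+$ if the pair is an edge of $R$ and toward $V_-$ otherwise. An arc $e$ has tail $e^-$, head $e^+$ and {\em weight} $u_e=|x_e|$. Note that $u_e(1-u_e)=p_e(1-p_e)$.

\begin{proposition}\label{prop:height}
There are real numbers $z_i$, called heights, with $|r_i|-1\le z_i\le|r_i|$, such that
\begin{align}
z_{e^+}-z_{e^-}&\le 1-2u_e &&\text{for every arc }e,\label{eq:cap}\\
z_i&\le\sum_{e:\,e^+=i}u_e-\sum_{e:\,e^-=i}u_e &&\text{whenever }z_i>2.\label{eq:demand}
\end{align}
\end{proposition}

\begin{proof}
Let $\epsilon_i=\pm1$ for $i\in V_\pm$, so that $|r_i|=\sum_j\epsilon_ix_{ij}$. An arc $e$ contributes $u_e$ to this sum at its head and $-u_e$ at its tail. Flipping $e$, that is, changing whether it is an edge of $R$, lowers $\epsilon_ir_i$ by one at the head and raises it by one at the tail. It also changes $x_e^2$ by $1-2u_e$, which we call the length of $e$.

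Flipping all arcs of a directed cycle changes $f$ by twice the length of the cycle. Hence no directed cycle has negative length. Flipping a directed path from $j$ to $i$ of length $l$ changes $f$ by $2(1-|r_i|+|r_j|+l)$. Hence $|r_j|+l\ge|r_i|-1$.

Let $z_i$ be the minimum of $|r_j|+l$ over all $j$ and all directed walks from $j$ to $i$, where $l$ is the length of the walk and the trivial walk is allowed. The minimum is attained on a path, so $|r_i|-1\le z_i\le|r_i|$. Extending a walk by one arc gives \eqref{eq:cap}.

Finally, let $i$ and $j$ lie on the same side, with $\epsilon_ix_{ij}>0$. By \eqref{eq:diff}, flipping $ij$ changes $f$ by $4-2(|r_i|+|r_j|+2|x_{ij}|)$, and so $|r_i|\le2$. Thus, if $z_i>2$, no pair within the side of $i$ contributes positively to $|r_i|$. This proves \eqref{eq:demand}.
\end{proof}

Set
\[
K=\max_iz_i,\qquad J(t)=\sum_{i:\,z_i>t}z_i\quad(t\ge2).
\]
Then $\max_i|r_i|\le K+1$, and $J$ is nonincreasing. Summing \eqref{eq:demand} over the vertices above height $t$ gives
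\begin{equation}\label{eq:cut}
J(t)\le\sum_{e:\ z_{e^-}\le t<z_{e^+}}u_e,\qquad t\ge2.
\end{equation}

\section{Random graphs with large degree error}

The preceding analysis can be reversed: a suitable flow through a sequence of layers produces a random graph with prescribed degree errors. For weights $u_{ij}$ on pairs, write $u(i,V)=\sum_{j\in V\setminus\{i\}}u_{ij}$.

\begin{proposition}\label{prop:layer}
Let $V_0,\dots,V_m$ be disjoint subsets of $[n]$, and let $0=z_0<z_1<\dots<z_m$. Put $V_{-1}=V_0$, $z_{-1}=0$ and $V_{m+1}=\varnothing$. Suppose that weights $u_e\ge0$ satisfy the following conditions.
\begin{itemize}
\item[(i)] If $e$ joins $V_{k-1}$ to $V_k$, where $0\le k\le m$, then $2u_e\le1-(z_k-z_{k-1})$. All other weights are zero.
\item[(ii)] If $i\in V_k$, where $0\le k\le m$, then $u(i,V_{k-1})-u(i,V_{k+1})=z_k$.
\end{itemize}
Then there are $p_e\in\{u_e,1-u_e\}$ such that, for any random graph with these edge probabilities, every Fr\'echet mean has $r_i=(-1)^kz_k$ for all $i\in V_k$ and $0\le k\le m$.
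\end{proposition}

\begin{proof}
Define $x_e=(-1)^ku_e$ if $e$ joins $V_{k-1}$ to $V_k$, and $x_e=0$ otherwise. Let $r_i=\sum_jx_{ij}$. By (ii), $r_i=(-1)^kz_k$ on $V_k$. Let $R$ consist of the pairs $ij$ with $x_{ij}>0$, together with those for which $x_{ij}=0$ and $r_i+r_j<0$. With $(a_{ij})$ the adjacency matrix of $R$, put $p_{ij}=a_{ij}-x_{ij}$. Then $p_{ij}\in\{u_{ij},1-u_{ij}\}$.

Apply \eqref{eq:diff} with $H=R$, and consider a pair with $y_{ij}\ne0$. If $u_{ij}>0$ and the pair joins $V_{k-1}$ to $V_k$, then $y_{ij}=-(-1)^k$, and
\[
y_{ij}(r_i+r_j+2x_{ij}+y_{ij})=1-(z_k-z_{k-1})-2u_{ij}\ge0.
\]
If $u_{ij}=0$, the same expression equals $1+|r_i+r_j|$. Therefore
\[
f(H')-f(R)\ge\sum_i\big(\deg_{H'}(i)-\deg_R(i)\big)^2\qquad\text{for all }H'\in\mathcal G_n.
\]
So $R$ is a mean, and every other mean has the same degrees.
\end{proof}

By a {\em sample of size $N$} we mean the empirical distribution of $N$ graphs in $\mathcal G_n$, not necessarily distinct. Any edge probabilities that are multiples of $1/N$ arise from such a sample: put $e$ in the first $Np_e$ graphs.

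\begin{proposition}\label{prop:example}
Fix $N\ge3$, and let $c_N=6(N-2)^2/N^3$. For all large $n$ there is a sample of size $N$ for which every Fr\'echet mean satisfies
\[
\max_i|r_i|=(c_Nn)^{1/3}+O(1).
\]
The same holds for the random graph with independent edges and the same edge probabilities.
\end{proposition}

\begin{proof}
Take $m\equiv3\pmod4$, and define the layer sizes $n_k=|V_k|$ by
\[
n_{m+1}=0,\qquad n_m=1,\qquad n_{k-1}=n_{k+1}+(N-2)k\quad(1\le k\le m).
\]
Then $n_0=(N-2)(m+1)^2/4$ is even, and $n_1=1+(N-2)(m^2-1)/4<n_0$. Hence there is an $n_1$-regular graph on $V_0$. Give weight $1/N$ to its edges and to all pairs between $V_{k-1}$ and $V_k$ for $1\le k\le m$. The conditions of Proposition \ref{prop:layer} hold with $z_k=(1-2/N)k$.

Since $n_k=(N-2)(m^2-k^2)/4+O(m)$, the layers contain $(N-2)m^3/6+O(m^2)$ vertices in total. We can therefore take $m=(6n/(N-2))^{1/3}+O(1)$, and then $z_m=(c_Nn)^{1/3}+O(1)$. Vertices outside the layers have $r_i=0$.
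\end{proof}

The largest value of $c_N$ is $c_6=4/9$. For $N=6$, the edge probabilities lie in $\{0,1/6,5/6,1\}$, and consecutive heights differ by $2/3$.

\begin{remark}
The error in this example is not confined to a few vertices. A proportion $5/16+o(1)$ of the vertices lie in layers with $k\ge m/2$, and so have at least half the maximal error.

The error also affects the leading term of the expected squared distance to the mean. Take $N=6$ and independent edges, and let $M$ be the number of pairs of positive weight. Then $\sum_ir_i^2=\sum_{i<j}x_{ij}(r_i+r_j)\sim M/9$, while
\[
\E[d_{\rm F}^2(R,G)]=4\sum_ep_e(1-p_e)+2\sum_ex_e^2+\sum_ir_i^2\sim\frac{13}{18}M.
\]
Thus degree errors account for a proportion $2/13+o(1)$ of this expectation. For $G_{n,p}$ with $np(1-p)\to\infty$, the corresponding proportion tends to zero by the results of \cite{FTH}.
\end{remark}

\section{Asymptotics of the worst-case degree error}

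Let $\Delta_n$ be the supremum of $\Delta(G)$ over all random graphs on $[n]$. Our first theorem shows that the example with $N=6$ is asymptotically extremal.

\begin{theorem}\label{thm:all}
As $n\to\infty$,
\[
\Big(\frac{4n}9\Big)^{1/3}-O(1)\le\Delta_n\le\Big(\frac{4n}9\Big)^{1/3}+O\big(n^{1/6}\log n\big).
\]
\end{theorem}

Next, let $\Delta_n(v)$ be the supremum of $\Delta(G)$ subject to $v(G)\le v$. By Proposition \ref{prop:f}, neither supremum changes if the edges are required to be independent. For $0\le y<2$ and $0<s\le1$, define
\begin{equation}\label{eq:psi}
g(y,s)=\frac2s\artanh\frac{y(1+s)}2,\qquad
\psi(y)=\min_{0<s\le1}g(y,s),\qquad
\Psi(y)=\int_0^y\psi(t)\,{\rm d}t,
\end{equation}
with $g(y,s)=\infty$ if $y(1+s)\ge2$. We show in Section \ref{sec:var} that $\Psi$ is an increasing bijection from $[0,2)$ to $[0,\infty)$.

\begin{theorem}\label{thm:var}
If $v=v(n)\to\infty$ and $v=o(n^{2/3})$, then
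\[
\Delta_n(v)\sim v\,\Psi^{-1}\Big(\frac1v\log\frac n{v^{3/2}}\Big).
\]
Under these assumptions, the formula has the following special cases.
\begin{itemize}
\item[(i)] If $v/\log n\to0$, then $\Delta_n(v)\sim2v$.
\item[(ii)] If $v/\log n\to c\in(0,\infty)$, then $\Delta_n(v)\sim\Psi^{-1}(1/c)\,v$.
\item[(iii)] If $v/\log n\to\infty$, then $\Delta_n(v)\sim\sqrt{v\log(n/v^{3/2})}$.
\end{itemize}
\end{theorem}

Finally, let $\Delta_n^{(N)}$ be the maximum of $\Delta(G)$ over samples of size $N$.

\begin{theorem}\label{thm:sample}
We have $\Delta_n^{(2)}\le3$ for every $n$. For each fixed $N\ge3$, we have $\Delta_n^{(N)}=\Theta(n^{1/3})$. Moreover,
\[
\Delta_n^{(3)}\sim\Big(\frac{2n}9\Big)^{1/3},\qquad
\Delta_n^{(4)}\sim\Big(\frac{3n}8\Big)^{1/3},\qquad
\Delta_n^{(N)}\sim\Big(\frac{4n}9\Big)^{1/3}\ \text{ if $6$ divides $N$}.
\]
\end{theorem}

All the lower bounds come from Proposition \ref{prop:layer}, in which every mean has the same degrees. They therefore hold whatever rule is used to choose among the means.

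\subsection{Proof of Theorem \ref{thm:all}}\label{sec:all}

The lower bound is Proposition \ref{prop:example} with $N=6$. For the upper bound, we show that layers spaced $2/3$ apart carry a given flow with asymptotically the fewest vertices per unit height. It is convenient to rescale so that this spacing becomes $1$.

We begin with a one-variable inequality. Put $\lambda=\pi/2$, and define
\[
w(x)=\cos\big(\lambda\min\{1,\operatorname{dist}(x,[0,1])\}\big),\qquad
S(x)=\begin{cases}0,&x\le0,\\ \sin^2(\lambda x),&0\le x\le1,\\ 1,&x\ge1.\end{cases}
\]
Thus $w$ vanishes outside $(-1,2)$, $\int w^2=2$, and $S'$ is a probability density on $[0,1]$. For $0<s<3/2$, set
\[
\kappa_s=\sqrt{3-2s},\qquad W_s(x)=w(x)w(x-s),\qquad\theta_s(x)=S(x)-S(x-s),
\]
and
\begin{equation}\label{eq:h}
h_s(x)=\min_{1/\sqrt2\le\xi\le1}\Big\{\frac{\xi\,W_s(x)\sqrt{\theta_s(x)}}{\kappa_s}-\xi^2\theta_s(x)\Big\}.
\end{equation}
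Both $\theta_s$ and $h_s$ vanish outside $(0,1+s)$. Also $h_s\ge-\theta_s$ and $\int\theta_s=s$.

\begin{lemma}\label{lem:h}
For every $0<s<3/2$, we have $\int h_s(x)\,{\rm d}x\ge0$.
\end{lemma}

\begin{proof}
We drop the subscript $s$, and write
\[
\eta=|1-s|,\qquad C=\cos(\lambda\eta),\qquad\beta=1+1/\sqrt2.
\]
The expression in \eqref{eq:h} is concave in $\xi$, so its minimum is at an endpoint. Since $1-1/\sqrt2=1/(2\beta)$, this gives
\begin{equation}\label{eq:I}
\kappa\int h=I_1-s\kappa-\frac{I_2}{2\beta},\qquad\text{where}\quad
I_1=\int W\sqrt\theta,\quad I_2=\int\big(W\sqrt\theta-\beta\kappa\theta\big)_+.
\end{equation}
Both $W$ and $\theta$ are invariant under $x\mapsto1+s-x$. When $s\le1$, we have $C=\sin(\lambda s)$ and
\begin{equation}\label{eq:short}
\begin{aligned}
W&=\sin(\lambda(x+\eta)),&\theta&=\sin^2(\lambda x)&&\text{on }[0,s],\\
W&=1,&\theta&=C\cos(\lambda(2x-s-1))\in[C^2,C]&&\text{on }[s,1].
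\end{aligned}
\end{equation}

{\em Case 1: $0<s\le1/4$.} On $(0,s]$ the ratio $W/\sqrt\theta$ decreases to $1/C$. Hence \eqref{eq:short} gives $W^2\ge\theta/C$ everywhere. Since $\kappa^2C\le(3-2s)\lambda s\le5\pi/16<1$, we have $W\ge\kappa\sqrt\theta$. So $h\ge0$ pointwise.

{\em Case 2: $1/4\le s\le1$.} If $s=1$, then $W=\sqrt\theta$ and $h=0$. So let $0<\eta\le3/4$. By \eqref{eq:short},
\[
I_1=sC+\sqrt C\int_0^\eta\sqrt{\cos(\lambda y)}\,{\rm d}y.
\]
The function $-\log\cos x$ is a power series in $x^2$ with nonnegative coefficients and first term $x^2/2$. Hence $\cos(\lambda y)\ge C^{(y/\eta)^2}$ on $[0,\eta]$, and $C^{-1/3}\ge1+2\eta^2/5$. Jensen's inequality now gives
\[
I_1\ge sC+\eta C^{2/3}\ge C(1+2\eta^3/5).
\]
The product formula $C=\prod_{k\ge1}\big(1-\eta^2/(2k-1)^2\big)$ gives
\[
(1-\eta^2)(1-\eta^2/4)\le C\le1-\eta^2.
\]
As $\eta\le3/4$, it follows that $I_1\ge(1-\eta^2)(1-\eta^2/4+\eta^3/3)$. On the other hand,
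\[
s\kappa=(1-\eta)\sqrt{(1+\eta)^2-\eta^2}\le(1-\eta^2)\Big(1-\frac{\eta^2}{2(1+\eta)^2}\Big).
\]
Therefore
\begin{equation}\label{eq:gain}
I_1-s\kappa\ge(1-\eta^2)\eta^2\Big[\frac1{2(1+\eta)^2}+\frac{1+\eta}3-\frac7{12}\Big]\ge\frac{(1-\eta^2)\eta^2}8,
\end{equation}
because the bracket is at least $3\cdot72^{-1/3}-7/12>1/8$ by the arithmetic-geometric mean inequality.

We next bound $I_2$. The function $\kappa C=\sqrt{3-2s}\,\sin(\lambda s)$ is log-concave on $[1/4,1]$, and it exceeds $3/5>1/\beta$ at both endpoints. Thus $\beta\kappa\sqrt\theta\ge1$ on $[s,1]$, and this interval contributes nothing to $I_2$. Let $B=\beta\kappa-C>0$. On $[0,s]$, with $y=\sin(\lambda x)$, we have
\[
W\sqrt\theta-\beta\kappa\theta=y\big(\sin(\lambda\eta)\cos(\lambda x)-By\big)\le y(\lambda\eta-By)\cos(\lambda x).
\]
By symmetry and a change of variable,
\begin{equation}\label{eq:loss}
\frac{I_2}{2\beta}\le\frac1{\beta\lambda}\int_0^\infty y(\lambda\eta-By)_+\,{\rm d}y=\frac{\lambda^2\eta^3}{6\beta B^2}\le\frac{\eta^3}{4B^2}.
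\end{equation}
Since $\kappa=\sqrt{1+2\eta}\ge1+3\eta/4$ and $C\le1-\eta^2$, we have $B\ge1/\sqrt2+\eta(5/4+\eta)$. Hence
\[
(1-\eta^2)B^2\ge2\sqrt2\,\eta\,(1-\eta^2)(5/4+\eta)\ge2\eta.
\]
Here we used that the concave function $(1-\eta^2)(5/4+\eta)$ is at least $7/8$ on $[0,3/4]$. So the bound in \eqref{eq:loss} is at most the bound in \eqref{eq:gain}, and $\int h\ge0$ by \eqref{eq:I}.

{\em Case 3: $1<s<3/2$.} On $[0,1]$, we have $\sqrt\theta=\sin(\lambda x)$ and $W=\sin(\lambda(x-\eta)_+)$. On $[1,s]$, we have $\theta=1$ and $W=\cos(\lambda(x-1))\cos(\lambda(s-x))\ge C$. Consequently,
\[
I_1\ge(1-\eta)C+\eta C=C.
\]
Also $W\le\sqrt\theta$, so $I_2\le(1-\beta\kappa)_+I_1$. By \eqref{eq:I}, it suffices to show that
\begin{equation}\label{eq:long}
C\min\Big\{1,\frac1{\sqrt2}+\frac\kappa2\Big\}\ge s\kappa.
\end{equation}
If the minimum is $1$, this follows from
\[
C^2\ge1-\lambda^2\eta^2\ge1-3\eta^2-2\eta^3=s^2\kappa^2.
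\]
Otherwise $\kappa<2-\sqrt2<3/5$. Since $\cos(\pi\eta)\ge1-2\eta=\kappa^2$, we have $C^2\ge(1+\kappa^2)/2$, and so $C\ge(1+\kappa)/2$. As $s=(3-\kappa^2)/2$, four times the difference between the two sides of \eqref{eq:long} is at least
\[
2\kappa^3+\kappa^2-(5-\sqrt2)\kappa+\sqrt2.
\]
This polynomial is decreasing on $[0,3/5]$ and positive at $3/5$.
\end{proof}

We return to an arbitrary Fr\'echet mean, with the heights of Proposition \ref{prop:height}.

\begin{lemma}\label{lem:count}
Let $\gamma=3\sqrt6/2$. For all $2\le a<b$,
\begin{equation}\label{eq:count}
\#\{i:a<z_i<b\}\ge\gamma\,(b-a-9)\sqrt{J(b)}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $b-a>9$ and $J:=J(b)>0$. Put $\zeta_i=3z_i/2$, $a'=3a/2$ and $b'=3b/2$. Keep only the arcs with $u_e>0$ and $s_e:=\zeta_{e^+}-\zeta_{e^-}>0$, and associate with each of them the interval $[\zeta_{e^-},\zeta_{e^+})$. By \eqref{eq:cap}, we have $s_e<3/2$ and $u_e\le\kappa_e^2/6$, where $\kappa_e=\kappa_{s_e}$. By \eqref{eq:cut}, the numbers
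\[
y_e=\min\{1,\kappa_e^2/(6J)\}
\]
form a fractional cover of $[a',b')$: their sum over the intervals containing any given point is at least $1$.

There are finitely many distinct covering constraints. When they are ordered along the line, each column of their matrix has consecutive ones. Such a matrix is totally unimodular, so the polytope of fractional covers with coordinates in $[0,1]$ has integral vertices \cite[Chapter 19]{Schrijver}. Thus there is a random set $\mathcal C$ of arcs whose intervals cover $[a',b')$, with
\begin{equation}\label{eq:cover}
\PP(e\in\mathcal C)\le\frac{\kappa_e^2}{6J}.
\end{equation}
By deleting arcs, we may take $\mathcal C$ to be a minimal cover. Then no point lies in more than two of its intervals.

For real $\tau$, let $W_e(\tau)$, $\theta_e(\tau)$ and $h_e(\tau)$ be the values of $W_{s_e}$, $\theta_{s_e}$ and $h_{s_e}$ at $\zeta_{e^+}-\tau$. Since $\theta_e(\tau)$ is the integral of $S'(\cdot-\tau)$ over the interval of $e$, the sum $\sum_{e\in\mathcal C}\theta_e(\tau)$ is at most $2$. It is at least $1$ for $\tau\in\mathcal T:=[a'+1,b'-2]$. For such $\tau$, put $\xi=(\sum_{e\in\mathcal C}\theta_e)^{-1/2}\in[1/\sqrt2,1]$. The Cauchy--Schwarz inequality gives
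\begin{equation}\label{eq:cs}
\Big(\sum_{e\in\mathcal C}\frac{W_e^2}{\kappa_e^2}\Big)^{1/2}
\ge\sum_{e\in\mathcal C}\frac{\xi W_e\sqrt{\theta_e}}{\kappa_e}
=1+\sum_{e\in\mathcal C}\Big(\frac{\xi W_e\sqrt{\theta_e}}{\kappa_e}-\xi^2\theta_e\Big)
\ge1+\sum_{e\in\mathcal C}h_e.
\end{equation}

Let $M_\pm(\tau)=\sum_{i\in V_\pm}w(\zeta_i-\tau)^2$ and $M=M_++M_-$. Every arc joins $V_+$ and $V_-$, so $\sum_eW_e^2\le M_+M_-\le M^2/4$. By \eqref{eq:cover}, Jensen's inequality and \eqref{eq:cs},
\begin{equation}\label{eq:window}
\frac{M(\tau)}2\ge\Big(6J\,\E\sum_{e\in\mathcal C}\frac{W_e(\tau)^2}{\kappa_e^2}\Big)^{1/2}
\ge\sqrt{6J}\,\Big(1+\E\sum_{e\in\mathcal C}h_e(\tau)\Big),\qquad\tau\in\mathcal T.
\end{equation}

Integrate over $\mathcal T$. Since $\int w^2=2$, the left side gives at most $\#\{i:a<z_i<b\}$. Each $h_e$ is supported on an interval of length less than $5/2$. If this interval contains no endpoint of $\mathcal T$, then $\int_{\mathcal T}h_e\ge0$ by Lemma \ref{lem:h}. The remaining $h_e$ with $e\in\mathcal C$ have sum at least $-2$, and they vanish at distance more than $5/2$ from the endpoints of $\mathcal T$. Their total integral over $\mathcal T$ is therefore at least $-10$. So the right side of \eqref{eq:window} gives at least $\sqrt{6J}\,(b'-a'-13)$, which implies \eqref{eq:count}.
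\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:all}]
We may assume that $K$ is large. Put $T=\sqrt K$ and $t_k=K-1-kT$ for $0\le k\le m$, where $m$ is the largest index with $t_m\ge2$. Lemma \ref{lem:count} gives
\[
J(t_{k+1})\ge J(t_k)+2b_k\sqrt{J(t_k)},\qquad\text{where}\quad b_k=\tfrac12\gamma(T-9)t_{k+1}\le\gamma K^{3/2}.
\]
Define $Y_0=1$ and $Y_{k+1}=(Y_k^2+2b_kY_k)^{1/2}$. Since $J(t_0)\ge K\ge1$, induction gives $\sqrt{J(t_k)}\ge Y_k$. We have $Y_{k+1}\le Y_k+b_k$, so $Y_k=O(K^2)$. Moreover,
\[
Y_{k+1}-Y_k=b_k-b_k\frac{Y_{k+1}-Y_k}{Y_{k+1}+Y_k}\ge b_k-\gamma K^{3/2}\log\frac{Y_{k+1}}{Y_k}.
\]
The logarithms telescope, and $\sum_{j<k}b_j=\frac\gamma4(K^2-t_k^2)+O(K^{3/2})$. Since $J$ is monotone, we conclude that
\begin{equation}\label{eq:J}
\sqrt{J(t)}\ge\frac\gamma4(K^2-t^2)-O\big(K^{3/2}\log K\big)\qquad\text{uniformly for }2\le t\le K.
\end{equation}
Now sum \eqref{eq:count} over the disjoint intervals $(t_{k+1},t_k)$. This gives
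\begin{equation}\label{eq:n}
n\ge\gamma(T-9)\sum_{k<m}\sqrt{J(t_k)}\ge\frac{\gamma^2}6K^3-O\big(K^{5/2}\log K\big).
\end{equation}
Since $\gamma^2/6=9/4$ and $\max_i|r_i|\le K+1$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:var}}\label{sec:var}

We first record some properties of the functions in \eqref{eq:psi}. Since $\artanh(x)/x$ increases from $1$, the ratio $\psi(y)/y$ is nondecreasing, and $g(y,s)\ge y(1+s)/s$. Thus $\psi(y)\ge2y$, while $\psi(y)\le2\artanh y$ for $y<1$. For $y>1$, finiteness of $g(y,s)$ forces $s<(2-y)/y$, so $\psi(y)\ge2y/(2-y)$. It follows that $\Psi$ is an increasing bijection from $[0,2)$ to $[0,\infty)$, and that
\begin{equation}\label{eq:Psi}
\Psi(y)\ge y^2,\qquad\Psi(y)\sim y^2\ \ (y\to0),\qquad\Psi(qy)\le q^2\Psi(y)\ \ (0\le q\le1).
\end{equation}
In particular, (i)--(iii) follow from the general formula.

For $y>0$, wherever $g$ is finite, $\partial g/\partial s$ has the sign of
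\[
\frac s{1+s}\,\chi\Big(\frac{y(1+s)}2\Big)-1,\qquad\text{where}\quad\chi(x)=\frac{x\artanh'(x)}{\artanh x}.
\]
The function $\chi$ is increasing, because $\artanh$ has nonnegative Taylor coefficients. So this expression increases in both $s$ and $y$. Hence $g(y,\cdot)$ has a unique minimizer $s^*(y)\in(0,1]$, and $s^*$ is nonincreasing.

Put
\[
\ell=\log(n/v^{3/2}),\qquad K^*=v\Psi^{-1}(\ell/v).
\]
Our assumptions give $\ell\to\infty$, and then $K^*/\sqrt v\to\infty$ by \eqref{eq:Psi}. Fix $q\in(1/2,1)$. We prove that $q^2K^*\le\Delta_n(v)\le q^{-3}K^*+1$ for all large $n$, which suffices. Constants below may depend on $q$.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:var}]
Take a mean of a random graph with $v(G)\le v$, with heights as in Proposition \ref{prop:height}. We may assume that $K\ge K^*$. By \eqref{eq:cap}, every arc entering a highest vertex has $u_e\le1/2$, and so $u_e\le2u_e(1-u_e)$. Hence $K\le2v$ by \eqref{eq:demand}.

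Define $\omega(z)=\exp\{v\Psi(qz/v)\}$ for $0\le z\le2v$. Consider an arc of weight $u>0$ from height $z$ to height $z'=z+s$, where $s>0$ and $z'>2$. By \eqref{eq:cap}, we have $s<1$, $z>1$ and $(1+s)/2\le1-u$. Since $\log(\omega(z')/\omega(z))\le s\psi(qz'/v)$, the definition of $\psi$ gives
\[
\frac{\omega(z')-\omega(z)}{\omega(z')+\omega(z)}\le\tanh\Big(\frac s2\,\psi\Big(\frac{qz'}v\Big)\Big)\le\frac{qz'}v\cdot\frac{1+s}2\le\frac{qz'}v(1-u).
\]
Therefore
\begin{equation}\label{eq:arc}
u\big(\omega(z')-\omega(z)\big)\le\frac qv\,u(1-u)\big[(z'+1)\omega(z')+(z+1)\omega(z)\big].
\end{equation}

Let $\widetilde\omega(z)=\omega(z)-\omega(2)$ for $z>2$, and $\widetilde\omega(z)=0$ otherwise. Multiply \eqref{eq:demand} by $\widetilde\omega(z_i)$ and sum over $i$. Only arcs of the kind just considered contribute positively, so \eqref{eq:arc} and $v(G)\le v$ give
\[
\sum_iz_i\widetilde\omega(z_i)\le\sum_eu_e\big(\widetilde\omega(z_{e^+})-\widetilde\omega(z_{e^-})\big)\le q\sum_{i:\,z_i>1}(z_i+1)\omega(z_i).
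\]
For large $v$ we have $\omega(2)\le2$. With $\varepsilon=1-q$, it follows that
\begin{equation}\label{eq:exp}
\sum_{i:\,z_i>1}\big[(\varepsilon z_i-1)\omega(z_i)-2z_i\big]\le0.
\end{equation}

Choose a constant $A>0$ with $\exp(q^2A^2)\ge8/\varepsilon$. By \eqref{eq:Psi}, for large $v$ each term of \eqref{eq:exp} with $z_i\ge A\sqrt v$ is at least $\varepsilon z_i\omega(z_i)/2$. Each other term is at least $-O(\sqrt v)$, because $\omega(A\sqrt v)=O(1)$. Since $qK\ge A\sqrt v$ for large $n$, we obtain
\[
J(qK)\,\omega(qK)\le\sum_{i:\,z_i\ge A\sqrt v}z_i\omega(z_i)=O(n\sqrt v).
\]
By \eqref{eq:J}, $J(qK)$ is at least a positive constant times $K^4$, and so exceeds $v^2$ for large $n$. Hence $v\Psi(q^2K/v)\le\ell+O(1)$. By \eqref{eq:Psi}, this gives $v\Psi(q^3K/v)\le\ell$ for large $n$, that is, $K\le q^{-3}K^*$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:var}]
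We construct heights, layers and weights for Proposition \ref{prop:layer}. Put $v'=qv$.

{\em Heights.} Start at $q^2K^*$, and repeatedly replace the current height $z$ by $\big(z-\min\{q,s^*(z/v')\}\big)_+$ until it is zero. Since $z/v'<2q$, every step except possibly the last has length at least $\min\{q,s^*(2q)\}>0$. List the heights obtained as $0=z_0<\dots<z_m=q^2K^*$. For $1\le k\le m$, put
\[
y_k=\frac{z_k}{v'},\qquad s_k=\min\{q,s^*(y_k)\},\qquad\varphi_k=\frac{v'}{1+s_k}-\frac{z_k}2.
\]
Then $z_k-z_{k-1}\le s_k$, with equality for $k\ge2$, and $s_k$ is nonincreasing in $k$. We also have $g(y_k,s_k)\le\psi(y_k)/q$. This is clear if $s_k=s^*(y_k)$, and otherwise it holds because $sg(y,s)$ increases in $s$. Thus $\varphi_k>0$, and $\rho_k:=1+z_k/\varphi_k$ satisfies
\begin{equation}\label{eq:rho}
2s_ky_k\le\log\rho_k=s_kg(y_k,s_k)\le\frac{s_k\psi(y_k)}q=O(1).
\end{equation}
Since $\varphi_k(1+\rho_k)=2v'/(1+s_k)$, we have $\varphi_k=\Theta(v)$ uniformly in $k$. Clearly $\varphi_k\le v$.

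{\em Layer sizes.} Let $B=2/(1-q)$ and $Q_{m+1}=Bv^2$. For $k=m,\dots,1$, define
\[
n_k=\lceil Q_{k+1}/\varphi_k\rceil,\qquad Q_k=Q_{k+1}+z_kn_k,
\]
and put $n_0=\lceil2Q_1/v\rceil$. For $0\le k\le m$ we have $n_k\ge Q_{k+1}/v\ge Bv$ and $n_k=\Theta(Q_{k+1}/v)$. Rounding up costs a factor of at most $1+1/v$, so Bernoulli's inequality gives
\begin{equation}\label{eq:Q}
\rho_k\le Q_k/Q_{k+1}\le\rho_k^{1+1/v}.
\end{equation}
In particular, $n_{k-1}/n_k=\Theta(1)$.

We check that layers $V_k$ of these sizes fit into $[n]$. The intervals $(z_k+1-s_k,z_k+1]$ are disjoint, and $\psi$ is nondecreasing. Hence, by \eqref{eq:Psi},
\[
\sum_{k=1}^ms_k\psi(y_k)\le v'\,\Psi\Big(\frac{z_m+1}{v'}\Big)\le q^3\ell+O(1).
\]
By \eqref{eq:rho} and \eqref{eq:Q}, we get $Q_1\le Bv^2\exp(q\ell)$ for large $n$. The lower bound in \eqref{eq:rho} gives $\log\rho_k\ge2c(k-1)/v$ for a constant $c>0$. Therefore $Q_{k+1}\le Q_1\exp(-ck(k-1)/v)$, and
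\[
\sum_{k=0}^mn_k=O\big(Q_1/\sqrt v\big)=O\big(v^{3/2}\exp(q\ell)\big)=o(n).
\]

{\em Weights.} Put $F_k=Q_k-Q_{m+1}$ for $1\le k\le m+1$. For $1\le k\le m$, let
\[
\bar u_k=\frac{1-s_k}2\ge\frac1B,\qquad\delta_k=\frac{F_k}{\bar u_kn_{k-1}n_k}.
\]
Since $F_k/n_{k-1}\le v$ and $n_k\ge Bv$, we have $\delta_k\le1$. For each $0\le k\le m$, cut the circle $\mathbb R/\mathbb Z$ into $n_k$ equal intervals, one for each vertex $i\in V_k$. Let $U_i$ be independent uniform points of these intervals. For $i\in V_k$ and $j\in V_{k-1}$ with $k\ge1$, define
\[
u_{ij}=\bar u_k\,\PP\big(U_i-U_j\in[0,\delta_k]\bmod1\big).
\]
Then $u(i,V_{k-1})=F_k/n_k$ and $u(j,V_k)=F_k/n_{k-1}$. Since $n_{k-1}/n_k=\Theta(1)$, at each vertex all but $O(1)$ of these weights equal $0$ or $\bar u_k$. Give each pair inside $V_0$ the weight $F_1/(n_0(n_0-1))$, which is at most $1/2$. As $F_k-F_{k+1}=z_kn_k$, both conditions of Proposition \ref{prop:layer} hold.

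{\em Variances.} Let $i\in V_k$ with $k\ge1$. Using $F_{k+1}/n_k\le\varphi_k$, and $s_{k+1}\le s_k$ when $k<m$, we get
\[
\sum_ju_{ij}(1-u_{ij})\le\frac{1+s_k}2\cdot\frac{F_k+F_{k+1}}{n_k}+O(1)\le\frac{1+s_k}2(2\varphi_k+z_k)+O(1)=qv+O(1).
\]
This is at most $v$ for large $n$. For $i\in V_0$, the sum is at most $2F_1/n_0\le v$. So Proposition \ref{prop:layer} gives a random graph with $v(G)\le v$ and $\Delta(G)\ge z_m=q^2K^*$.
\end{proof}

\begin{remark}
The example of Proposition \ref{prop:example} with $N=6$ has $v(G)\sim5m^2/18$, which is less than $n^{2/3}/2$ for large $n$. Hence $\Delta_n(v)\sim(4n/9)^{1/3}$ whenever $v\ge n^{2/3}/2$. Taking a smaller $m$ shows that $\Delta_n(v)=\Theta(n^{1/3})$ whenever $v=\Theta(n^{2/3})$. We have not determined the leading constant when $v$ is a small constant multiple of $n^{2/3}$.
\end{remark}

\begin{remark}
Suppose that the edges are independent, $v(G)\le v$, $v/\log n\to\infty$ and $v=n^{o(1)}$. By Bernstein's inequality, with probability tending to one, all degrees of a single realization are within $(1+o(1))\sqrt{2v\log n}$ of their expectations. Theorem \ref{thm:var}(iii) shows that, in the worst case, the population Fr\'echet mean improves on this guarantee only by a factor of $\sqrt2$.
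\end{remark}

\subsection{Proof of Theorem \ref{thm:sample}}

For a sample of size $N$, every weight $u_e$ is a multiple of $1/N$. By \eqref{eq:cap}, an arc whose head is higher than its tail has $u_e<1/2$. For small $N$, these two facts leave at most one possible positive weight on such an arc.

\begin{proof}[Proof of Theorem \ref{thm:sample}]
If $N=2$, every arc in \eqref{eq:cut} has weight zero. Thus $J(2)=0$, so $K\le2$ and $\max_i|r_i|\le3$.

For fixed $N\ge3$, the order $n^{1/3}$ follows from Proposition \ref{prop:example} and Theorem \ref{thm:all}. If $6$ divides $N$, repeat each graph of the sample of size six $N/6$ times. The resulting lower bound matches Theorem \ref{thm:all}.

Now let $N\in\{3,4\}$ and $\sigma=1-2/N$. An arc of positive weight in \eqref{eq:cut} has weight $1/N$, and by \eqref{eq:cap} it joins a height in $[t-\sigma,t]$ to a height in $(t,t+\sigma]$. With $\nu(t)=\#\{i:|z_i-t|\le\sigma\}$, we therefore have $NJ(t)\le\nu(t)^2/4$ for $t\ge2$. For $2\le a<b$, integrating $\nu$ over $(a+1,b-1)$ gives
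\[
2\sigma\,\#\{i:a<z_i<b\}\ge2\sqrt{NJ(b)}\,(b-a-2).
\]
So \eqref{eq:count} holds with $\gamma=\sqrt N/\sigma$. The derivation of \eqref{eq:n} from \eqref{eq:count} is valid for any fixed $\gamma>0$. It gives
\[
K^3\le(1+o(1))\,\frac{6\sigma^2n}N=(1+o(1))\,c_Nn.
\]
Since $c_3=2/9$ and $c_4=3/8$, Proposition \ref{prop:example} supplies the matching lower bounds.
\end{proof}

\end{document}
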